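# Phase Diagram and Limit Theorems for the Alloy-type Random Energy Model in a Transverse Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson Hamiltonian on the hypercube $\{0,1\}^n$ whose i.i.d. potential is a finite mixture of normal laws with means $na_i$ and variances $n\sigma_i^2$. Its free energy is shown to be the maximum of the classical free energy and an explicit paramagnetic term. Unlike in the quantum random energy model, this term depends on the law of the disorder. In the region where it is strictly the larger one, we find the partition function up to a factor $1+o(1)$, and the limit law of the energy in the Gibbs state.

For two components with different means, this region contains a phase transition if and only if the component with the larger mean has concentration below $\sin^2(\pi/8)$. The transition is of first order along a curve. If the means are far enough apart compared with the $\sigma_i$, the curve ends inside the region, at a critical point where the energy fluctuates on the scale $n^{3/4}$. For every $m\ge2$, suitable $m$-component alloys have a point where the scale is $n^{1-1/(2m)}$.

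**Keywords:** random energy model, normal mixtures, transverse field, Anderson Hamiltonian, critical point, phase transition.

## 1. Introduction

The object of this paper is the sum of random exponentials
$$
Z_n(\beta,\Gamma)=\operatorname{Tr}e^{\beta H_n}=\sum_{j=1}^{2^n}e^{\beta\lambda_{n,j}},\qquad H_n=\Gamma\Delta+V_n .\tag{1}
$$
Here $\beta,\Gamma>0$, the operator $\Delta$ is the adjacency matrix of the hypercube $Q_n=\{0,1\}^n$, and $V_n$ is multiplication by the i.i.d. random variables
$$
V_n(x)=na_i+\sqrt n\,\sigma_i\,\xi(x)\quad\text{with probability }p_i,\qquad i=1,\dots,m.\tag{2}
$$
The $\xi(x)$ are standard normal and independent of the choice of $i$. The parameters $p_i>0$, $a_i\in\mathbb R$, $\sigma_i\ge0$ do not depend on $n$. We write $a_+=\max_i a_i$ and $\sigma_+=\max_i\sigma_i$.

For $\Gamma=0$, the sum (1) becomes $S_n(\beta)=\sum_xe^{\beta V_n(x)}$. This is the alloy-type version of Derrida's random energy model (REM) [3], studied by Grabchak and Molchanov [6] and by Molchanov and Panov [11]. Its free energy is
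$$
P_{\rm cl}(\beta)=\max_i\{\beta a_i+P_{\rm REM}(\beta\sigma_i)\},\qquad
P_{\rm REM}(b)=\begin{cases}\ln2+b^2/2,&b\le\sqrt{2\ln2},\\ b\sqrt{2\ln2},&b>\sqrt{2\ln2}.\end{cases}\tag{3}
$$
The concentrations $p_i$ do not enter this formula, and in [11] both are set equal to $1/2$.

The sum $S_n$ is motivated in [11] as an approximation to the trace of the semigroup of an Anderson Hamiltonian on $\mathbb Z^d$. We ask what happens when the Hamiltonian is placed on the hypercube, the configuration space of the REM, where $\Gamma\Delta$ is a transverse magnetic field. Do the components still contribute separately, and does the composition of the alloy begin to matter?

For one centred component, the free energy is
$$
\max\{P_{\rm cl}(\beta),\ \ln(2\cosh\beta\Gamma)\}.\tag{4}
$$
This was predicted by Goldschmidt [5] and proved by Manai and Warzel [8]. They later found the extreme eigenvalues and the corrections of order one to $\ln Z_n$ [10]. Their extension to non-Gaussian potentials [9] requires that favourable deviations of order $n$ from the mean be exponentially unlikely, which excludes (2) as soon as two of the $a_i$ differ. For potentials with several macroscopic levels, Ostilli and Presilla [13] derived an equation for the ground state energy, under self-averaging and decorrelation assumptions. We know of no earlier result for such potentials on the hypercube at positive temperature.

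We show that the field couples the components. The second term of (4) is replaced by a variational expression involving the $a_i$ and $p_i$. This expression can have phase transitions of its own, including critical points of liquid–gas type, which (4) does not have. For two components we determine its phase diagram completely. A transition occurs precisely when the upper component has concentration less than
$$
p_c=\sin^2\frac\pi8=\frac{2-\sqrt2}{4}\approx0.146 .
$$
The threshold does not depend on the distance between the means or on the variances.

Section 2 explains the mechanism and introduces the notation. Section 3 describes the spectrum of $H_n$. The main results are stated in Section 4, and Section 5 contains the proofs. Appendix A recalls the earlier results that we use or extend.

## 2. Anderson Hamiltonian on the hypercube

On $\mathbb Z^d$ the adjacency matrix has norm at most $2d$. It changes $\ln Z_n$ by $O(1)$ and cannot affect the free energy. On $Q_n$ its norm is $n$, which is the size of the potential. The eigenvalues of $T=\Delta/n$ are
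$$
t_k=1-2k/n,\qquad k=0,\dots,n,
$$
with multiplicities $\binom nk$. For $E\notin\{a_1,\dots,a_m\}$ put
$$
g(E)=\sum_i\frac{p_i}{E-a_i},\qquad h(E)=-g'(E)=\sum_i\frac{p_i}{(E-a_i)^2},
$$
$$
c(E)=\frac1{h(E)}\Big[\sum_i\frac{p_i\sigma_i^2}{(E-a_i)^3}+\Gamma^2g(E)\big(h(E)-g(E)^2\big)\Big].\tag{5}
$$

The following heuristic, which is not used in the proofs, explains the role of $g$. Let $T\varphi=t\varphi$, and try $\psi=\varphi/(E-V_n/n)$ in the equation $H_n\psi=nE\psi$. Since $T$ averages over $n$ neighbours, one expects $T\psi\approx t\,g(E)\varphi$. This gives
$$
\Gamma\,t\,g(E)=1.\tag{6}
$$
For $t=1$, this is the equation of [13]. Equations of this form are familiar from perturbations of finite rank, as in Kingman's mutation–selection model [7] and in spiked random matrices [2]. Here the rank involved is exponentially large.

On $[a_+,\infty)$ the function $1/g$ is analytic, has positive derivative, and increases from $0$ to $\infty$. Let $\Lambda:[0,\infty)\to[a_+,\infty)$ be its inverse. For $t>0$, the largest root of (6) is $\Lambda(\Gamma t)$. Define
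$$
I(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t),\qquad F(t)=\ln2-I(t)+\beta\Lambda(\Gamma t),
$$
$$
P_{\rm par}(\beta,\Gamma)=\max_{0\le t\le1}F(t).\tag{7}
$$
The open set $\{(\beta,\Gamma):P_{\rm par}>P_{\rm cl}\}$ will be called the *paramagnetic region*. By (3),
$$
\ln2+\beta a_+\le P_{\rm cl}(\beta)\le\ln2+\beta a_++\beta^2\sigma_+^2/2 .\tag{8}
$$
For each $\beta$, the region consists of all $\Gamma$ above a threshold. If $\sigma_+=0$, it contains all $\beta,\Gamma>0$. The parabolic Anderson problem on $Q_n$ with the much weaker hopping $\Gamma\asymp1/n$ is studied in [1].

## 3. Spectrum of the alloy-type Hamiltonian

Fix a compact interval $J$ and a number $\eta$ with $0<\eta<\min_i\operatorname{dist}(a_i,J)$. Let $J'$ be the closed $\eta$-neighbourhood of $J$. The function $g$ is strictly decreasing on $J'$, so (6) with $t=t_k$ has at most one root $E_k\in J'$. When this root exists, put
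$$
\ell_k=nE_k+c(E_k),\qquad U_k=(\ell_k-n^{-1/3},\ \ell_k+n^{-1/3}).
$$

Call a site $x$ *resonant* if $V_n(x)\in nJ'$, and let $L_n$ be the number of resonant sites. Let $\widetilde H_n$ be obtained from $H_n$ by changing the potential to $na_1$ at these sites. By interlacing, the numbers of eigenvalues of $H_n$ and $\widetilde H_n$ in any interval differ by at most $L_n$. Eigenvalues are always counted with multiplicity.

**Proposition 3.1.** *Almost surely, for all large $n$:*

1. *the intervals $U_k$ are disjoint, and every eigenvalue of $\widetilde H_n$ in $nJ$ lies in one of them;*
2. *every $U_k\subset nJ$ contains exactly $\binom nk$ eigenvalues of $\widetilde H_n$.*

The proof is in Section 5.1. The interval $J$ may lie above, below or between the $a_i$. If $J'$ contains no point within distance $\sigma_i\sqrt{2\ln2}$ of $a_i$ for any $i$, a union bound gives $L_n=0$ eventually. The proposition then describes $H_n$ itself. This is always the case when $\sigma_+=0$. Inside the range of the potential, the proposition determines the number of eigenvalues of $H_n$ in $U_k$ asymptotically whenever $L_n\ll\binom nk$.

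## 4. Main results

**Theorem 4.1 (Free energy).** *For every alloy (2) and all $\beta,\Gamma>0$, almost surely,*
$$
\lim_{n\to\infty}\frac1n\ln Z_n(\beta,\Gamma)=\max\{P_{\rm cl}(\beta),\ P_{\rm par}(\beta,\Gamma)\}.
$$

Letting $\beta\to\infty$, we see that the largest eigenvalue of $H_n/n$ converges to
$$
\max\Big\{\Lambda(\Gamma),\ \max_i\big(a_i+\sigma_i\sqrt{2\ln2}\big)\Big\}.
$$
This proves the ground state equation of [13, 14] for the present model.

The function $F$ is analytic on $[0,1)$, with $F'(0)>0$ and $F'(1-)=-\infty$. Hence it has finitely many maximisers $\tau_1,\dots,\tau_r$, all in $(0,1)$. Near $\tau_j$,
$$
F(t)=P_{\rm par}-\kappa_j(t-\tau_j)^{2\nu_j}(1+o(1)),\qquad \kappa_j>0,\quad\nu_j\in\mathbb N.
$$
We call $\nu_j$ the *order* of $\tau_j$, and put
$$
E_j^*=\Lambda(\Gamma\tau_j),\qquad
W_j=\frac{e^{\beta c(E_j^*)}}{\sqrt{2\pi(1-\tau_j^2)}}\int_{\mathbb R}e^{-\kappa_jz^{2\nu_j}}dz .
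$$
Given the potential, the *Gibbs energy* $\mathcal E_n$ is an eigenvalue $\lambda_{n,j}$ chosen with probability $e^{\beta\lambda_{n,j}}/Z_n$.

**Theorem 4.2 (Sharp asymptotics and limit laws).** *Let $(\beta,\Gamma)$ lie in the paramagnetic region. Then the following holds almost surely.*

1. *The partition function satisfies*
$$
Z_n(\beta,\Gamma)=(1+o(1))\,e^{nP_{\rm par}}\sum_{j=1}^rW_j\,n^{\frac12-\frac1{2\nu_j}}.\tag{9}
$$
2. *For every sufficiently small $\eta>0$, the Gibbs probability of $\{|\mathcal E_n/n-E_j^*|<\eta\}$ is asymptotic to the share of the $j$-th term in (9). Conditionally on this event,*
$$
\frac{\mathcal E_n-nE_j^*}{\Gamma\Lambda'(\Gamma\tau_j)\,n^{1-1/(2\nu_j)}}
$$
*converges in law to the distribution with density proportional to $\exp(-\kappa_jz^{2\nu_j})$.*

The next two theorems describe which maximisers occur. A common shift of the $a_i$ adds the same amount to $P_{\rm cl}$ and $P_{\rm par}$. For two components with different means we may therefore assume that the lower mean is zero.

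**Theorem 4.3 (Critical concentration).** *Let $m=2$, $a_1=0$, $a_2=a>0$ and $p_2=p$. Let $\sigma_1,\sigma_2\ge0$ be arbitrary.*

1. *If $p\ge p_c$, then for all $\beta,\Gamma>0$ the function $F$ has a unique maximiser, of order $1$, and $P_{\rm par}$ is real analytic.*
2. *If $p<p_c$, there are $\Gamma_c=a\gamma(p)>0$ and a continuous curve $\beta=\beta_*(\Gamma)$, $\Gamma\ge\Gamma_c$, with the following properties.*
   - *Off the curve, $F$ has a unique maximiser, of order $1$, and $P_{\rm par}$ is real analytic.*
   - *On the curve, for $\Gamma>\Gamma_c$, there are exactly two maximisers, both of order $1$, and $\partial_\beta P_{\rm par}$ jumps.*
   - *At the endpoint $(\beta_c,\Gamma_c)$, where $\beta_c=\beta_*(\Gamma_c)$, there is a unique maximiser, of order $2$.*
3. *If $p<p_c$, there is $C(p)<\infty$ such that all points of the curve with $\Gamma>C(p)\sigma_+$ lie in the paramagnetic region. In particular, the whole curve, including its endpoint, does so if $a>C(p)\sigma_+/\gamma(p)$.*

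Thus the free energy has a singularity inside the paramagnetic region if and only if $p<p_c$. Within that region, Theorems 4.2 and 4.3 give the following phase diagram.

| Zone | Limit law of the Gibbs energy | Scale |
|---|---|---|
| $p\ge p_c$, or $p<p_c$ and off the curve | normal | $n^{1/2}$ |
| $p<p_c$, on the curve, $\Gamma>\Gamma_c$ | two normal peaks at distance of order $n$, with weights in the ratio $W_1:W_2$ | $n^{1/2}$ for each peak |
| $p<p_c$, at the endpoint | density proportional to $e^{-\kappa z^4}$ | $n^{3/4}$ |

The mixture of [11] has $p=1/2$ and $\Lambda(y)=\frac12\big(a+y+\sqrt{a^2+y^2}\big)$. It belongs to the first zone.

**Theorem 4.4 (Multicritical points).** *For every $m\ge2$ and all $\sigma_1,\dots,\sigma_m\ge0$, one can choose the $p_i$, the $a_i$, and a point $(\beta,\Gamma)$ of the paramagnetic region so that $F$ has a unique maximiser, of order $m$. At this point the Gibbs energy fluctuates on the scale $n^{1-1/(2m)}$, with limit density proportional to $e^{-\kappa z^{2m}}$.*

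**Remark 4.5.** The laws $e^{-\kappa z^{2m}}$ are those found by Ellis and Newman [4] for the magnetisation in Curie–Weiss models. Our limit laws describe thermal fluctuations for a typical potential. We do not study the fluctuations of the $o(1)$ term in (9). Outside the paramagnetic region we determine $Z_n$ only to leading exponential order.

## 5. Proofs

Almost sure statements hold for any joint realisation of the potentials $V_n$, since all exceptional probabilities are summable.

### 5.1. Proof of Proposition 3.1

As in Manai and Warzel [10, Section 3], we separate the centre of the spectrum of $T$ from its tails, and use concentration of random multiplication operators restricted to the tails. Their argument treats the potential as a perturbation, which is not possible here. We keep the resolvent of the potential exactly and expand in the central part of $T$.

Put $\varepsilon=n^{-1/2}\ln n$. Let $\Pi$ be the spectral projection of $T$ onto $\{|t|>\varepsilon\}$, and let $B=T(1-\Pi)$. Then $\|B\|\le\varepsilon$ and $B\Pi=0$. Write $T=\frac1n\sum_i\Theta_i$, where $(\Theta_i\psi)(x)=\psi(x+e_i)$ with addition modulo $2$. The $\Theta_i$ commute with $\Pi$. Hence $\Pi$ has constant diagonal, and Hoeffding's inequality gives
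$$
\rho:=\Pi(x,x)=2^{-n}\operatorname{rank}\Pi\le2e^{-(\ln n)^2/2}.
$$

**1. Self-averaging on the range of $\Pi$.** Let $f$ be a random function on $Q_n$ with $|f|\le K$. Suppose that $Q_n$ can be split into at most four deterministic classes, within each of which the values of $f$ are independent. We claim that, for $n\ge n_0(K)$,
$$
\mathbb P\big\{\|\Pi(f-\mathbb Ef)\Pi\|>n^{-2}\big\}\le e^{-n^2}.\tag{10}
$$

We use the matrix Hoeffding inequality [15, Theorem 1.3]. It states that if $X_x$ are independent centred self-adjoint $N\times N$ matrices, and $X_x^2\le A_x^2$ for deterministic self-adjoint $A_x$, then
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum X_x\Big)\ge s\Big\}\le N\exp\Big(-\frac{s^2}{8\|\sum A_x^2\|}\Big).
$$
Let $\Pi_x=\Pi\delta_x\delta_x^{\top}\Pi$, so that $\Pi_x^2=\rho\Pi_x$ and $\sum_x\Pi_x=\Pi$. In each class take $X_x=\pm(f(x)-\mathbb Ef(x))\Pi_x$ and $A_x=2K\Pi_x$. Then $\|\sum A_x^2\|\le4K^2\rho$. With $s=n^{-2}/4$, the probability in (10) is at most
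$$
8\cdot2^n\exp\big(-1/(512K^2n^4\rho)\big).
$$
Since $\rho$ decays faster than any power of $n$, (10) follows.

**2. The reduced resolvent.** Write $\widetilde H_n/n=\Gamma T+w$. The $w(x)$ are i.i.d. and lie outside $J'$. Fix $E\in J$ and put
$$
d(x)=\frac1{E-w(x)},\qquad\bar d=\mathbb E\,d(x),\qquad d^\circ=d-\bar d.
$$
Then $|d|\le1/\eta$. Let $D$ and $D^\circ$ be the corresponding multiplication operators. All error terms below are uniform in $E\in J$, and those for operators are in operator norm.

For large $n$, the matrix $M=E-w-\Gamma B$ is invertible, and the Neumann series gives
$$
M^{-1}=D+\Gamma DBD+\Gamma^2DBDBD+O(\varepsilon^3).
$$
Outside the exceptional event of (10), we have $\Pi D^\circ\Pi=O(n^{-2})$. Therefore
$$
BD\Pi=BD^\circ\Pi=TD^\circ\Pi+O(n^{-2}).
$$
Using this relation and its transpose, we obtain
$$
\Pi M^{-1}\Pi=\bar d\,\Pi+\Gamma\,\Pi D^\circ TD^\circ\Pi+\Gamma^2\,\Pi D^\circ TDTD^\circ\Pi+O(\varepsilon^3).
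$$
Since the $\Theta_i$ commute with $\Pi$,
$$
\Pi D^\circ TD^\circ\Pi=\frac1n\sum_i(\Pi f_i\Pi)\Theta_i,\qquad
\Pi D^\circ TDTD^\circ\Pi=\frac1{n^2}\sum_{i,j}(\Pi f_{ij}\Pi)\Theta_i\Theta_j,
$$
where
$$
f_i(x)=d^\circ(x)\,d^\circ(x+e_i),\qquad f_{ij}(x)=d^\circ(x)\,d(x+e_i)\,d^\circ(x+e_i+e_j).
$$

The value $f_{ij}(x)$ depends only on the restriction of $w$ to $x+\{0,e_i,e_j,e_i+e_j\}$. These sets are disjoint for distinct $x$ with the same coordinates $(x_i,x_j)$. So (10) applies to $f_{ij}$, and in the same way to $f_i$. By independence,
$$
\mathbb Ef_i=0,\qquad\mathbb Ef_{ij}=0\quad(i\ne j),\qquad\mathbb Ef_{ii}=\bar d\operatorname{Var}d.
$$
Consequently, with probability at least $1-3n^2e^{-n^2}$,
$$
\Pi M^{-1}\Pi=\Big(\bar d+\frac{\Gamma^2}n\,\bar d\operatorname{Var}d\Big)\Pi+O(\varepsilon^3).
$$

Since $d$ is bounded, an exponentially small error allows us to restrict its moments to the event that $|\sigma_i\xi(x)|/\sqrt n\le\frac12\operatorname{dist}(a_i,J')$, where $i$ is the component at $x$. On that event $x$ is not resonant, and Taylor's formula yields
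$$
\bar d=g(E)+\frac1n\sum_i\frac{p_i\sigma_i^2}{(E-a_i)^3}+O(n^{-3/2}),\qquad
\operatorname{Var}d=h(E)-g(E)^2+O(n^{-1/2}).
$$
By (5), the scalar in front of $\Pi$ is $g(E)+h(E)c(E)/n+O(n^{-3/2})$. As $g'=-h$, we conclude that
$$
\Pi M^{-1}\Pi=g(E')\,\Pi+O(\varepsilon^3),\qquad E'=E-c(E)/n.\tag{11}
$$

**3. Reduction of the eigenvalue count.** Let $\iota$ be the inclusion of $\operatorname{Ran}\Pi$ into $\ell^2(Q_n)$. Let $Y$ be the restriction of $\Gamma T$ to $\operatorname{Ran}\Pi$, which is invertible. Then $E-\widetilde H_n/n=M-\iota Y\iota^\top$. Taking the two Schur complements shows that
$$
\begin{pmatrix}M&\iota\\ \iota^\top&Y^{-1}\end{pmatrix}
$$
is congruent to both $(E-\widetilde H_n/n)\oplus Y^{-1}$ and $M\oplus(Y^{-1}-\iota^\top M^{-1}\iota)$. Let $N_-$ denote the number of negative eigenvalues. By Sylvester's law of inertia,
$$
N_-(nE-\widetilde H_n)=N_-(M)-N_-(Y^{-1})+N_-(Y^{-1}-\iota^\top M^{-1}\iota).\tag{12}
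$$
Moreover, $nE$ is not an eigenvalue of $\widetilde H_n$ if the last matrix is invertible.

For large $n$ we have $\Gamma\|B\|<\eta$, so $N_-(M)=\#\{x:w(x)>E\}$. Since $w$ takes no values in $J$, the first two terms on the right of (12) do not depend on $E\in J$.

**4. Location of the eigenvalues.** If $E_k$ exists, then $|t_k|\ge(\Gamma\max_{J'}|g|)^{-1}>\varepsilon$. For $k\ne l$ we have $|g(E_k)-g(E_l)|\ge2/(\Gamma n)$. Since $g$ and $c$ are Lipschitz on $J'$, the points $\ell_k$ are separated by a positive constant. Thus the $U_k$ are disjoint.

Suppose that $nE\in nJ\setminus\bigcup_kU_k$. By (11) and Weyl's inequality, the eigenvalues of $Y^{-1}-\iota^\top M^{-1}\iota$ are, up to errors $O(\varepsilon^3)$, the numbers
$$
\frac1{\Gamma t_k}-g(E'),\qquad|t_k|>\varepsilon,\tag{13}
$$
with multiplicities $\binom nk$. There are two cases.

- If $E_k$ does not exist, then $1/(\Gamma t_k)\notin g(J')$. As $E'$ is within $\eta/2$ of $J$, the number (13) is bounded away from zero, and its sign does not depend on $E\in J$.
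- If $E_k$ exists, then (13) equals $g(E_k)-g(E')$. Also
$$
E'-E_k=(1+O(1/n))(E-\ell_k/n)+O(n^{-2}).
$$
So (13) has the sign of $nE-\ell_k$. Its modulus is at least $\mathrm{const}\cdot n^{-4/3}$, which is much larger than $\varepsilon^3$.

It follows that $nE$ is not an eigenvalue of $\widetilde H_n$, and that
$$
\#\{\text{eigenvalues of }\widetilde H_n\text{ above }nE\}=N_0+\sum_{k:\ \ell_k>nE}\binom nk,\tag{14}
$$
where $N_0$ does not depend on $E$.

The deterministic set $nJ\setminus\bigcup_kU_k$ consists of $O(n)$ closed intervals. By the Borel–Cantelli lemma, almost surely for all large $n$, the preceding conclusions hold at all their endpoints. The right side of (14) takes the same value at both ends of each interval, so these intervals contain no eigenvalues. Across each $U_k\subset nJ$ it changes by $\binom nk$. ∎

### 5.2. Proof of Theorems 4.1 and 4.2

Sums over $\lambda$ run over the eigenvalues of $H_n$. We apply Proposition 3.1 only to intervals above $a_+$, where $E_k=\Lambda(\Gamma t_k)$.

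**1. An upper bound.** We claim that for every fixed closed set $C\subset\mathbb R$, almost surely,
$$
\limsup_{n\to\infty}\frac1n\ln\sum_{\lambda\in nC}e^{\beta\lambda}\le\max\Big\{P_{\rm cl},\ \sup\{F(t):t\in[0,1],\ \Lambda(\Gamma t)\in C\}\Big\}.\tag{15}
$$

There is a constant $K$ such that $\|H_n\|\le Kn$ eventually. Fix $\eta>0$. By (8), the eigenvalues below $n(a_++3\eta)$ contribute at most $e^{n(P_{\rm cl}+3\beta\eta)}$. Cover $C\cap[a_++3\eta,K]$ by finitely many intervals $[s,s+\eta]$ that meet $C$ and have $s\ge a_++3\eta$.

For each of them, apply Proposition 3.1 with $J=[s-\eta,s+2\eta]$ and $J'=[s-2\eta,s+3\eta]$. Every $U_k$ that meets $n[s,s+\eta]$ lies in $nJ$. Hence $H_n$ has at most $L_n+\sum_{E_k\in J'}\binom nk$ eigenvalues in $n[s,s+\eta]$. Furthermore,
$$
L_n\le S_n(\beta)\,e^{-\beta n(s-2\eta)},\qquad
\binom nk\le e^{n(\ln2-I(t_k))}\le e^{nF(t_k)-\beta n(s-2\eta)}.
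$$
These eigenvalues therefore contribute at most
$$
e^{3\beta\eta n}\Big(S_n(\beta)+\sum_{E_k\in J'}e^{nF(t_k)}\Big).
$$
Each such $E_k$ is within $3\eta$ of $C$. Now use (3) and let $\eta\to0$ along a sequence. Since $F$ and $\Lambda$ are continuous and $C$ is closed, (15) follows.

**2. The case $P_{\rm par}\le P_{\rm cl}$.** The matrix $\Delta$ has zero diagonal. Jensen's inequality for spectral measures gives $e^{\beta H_n}(x,x)\ge e^{\beta V_n(x)}$, and so $Z_n\ge S_n$. Together with (15) for $C=\mathbb R$, this proves Theorem 4.1 in this case. In the remaining case, Theorem 4.1 follows from (9), which we now prove.

**3. The neighbourhood of a maximiser.** Assume that $P_{\rm par}>P_{\rm cl}$. Choose $\eta$ so small that $5\beta\eta<P_{\rm par}-P_{\rm cl}$ and that the intervals $[E_j^*-3\eta,E_j^*+3\eta]$ are disjoint subsets of $(a_+,\Lambda(\Gamma))$. By (15), the eigenvalues outside $\bigcup_jn(E_j^*-\eta,E_j^*+\eta)$ contribute an exponentially small multiple of $e^{nP_{\rm par}}$.

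Fix $j$ and drop it from the notation. Apply Proposition 3.1 with $J=[E^*-2\eta,E^*+2\eta]$. Let $\mathcal K$ be the set of $k$ for which $U_k$ meets $n(E^*-\eta,E^*+\eta)$. Let $\mathcal W\subset nJ$ be the union of this interval and these $U_k$.

The set $\mathcal W$ consists of the $U_k$, $k\in\mathcal K$, and of $O(n)$ intervals free of eigenvalues of $\widetilde H_n$. By adding and deleting $O(nL_n)$ points, we can thus turn the eigenvalues of $H_n$ in $\mathcal W$ into exactly $\binom nk$ points in each $U_k$, and none elsewhere. The total weight $e^{\beta\lambda}$ of the added and deleted points is at most
$$
O(n)\,L_n\,e^{\beta n(E^*+2\eta)}\le O(n)\,S_n(\beta)\,e^{5\beta\eta n}=o(e^{nP_{\rm par}}).
$$
Put $b_n=\Gamma\Lambda'(\Gamma\tau)\,n^{1-1/(2\nu)}$. For every bounded Lipschitz function $\phi$, we obtain
$$
\sum_{\lambda\in\mathcal W}e^{\beta\lambda}\phi\Big(\frac{\lambda-nE^*}{b_n}\Big)
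=\sum_{k\in\mathcal K}\binom nke^{\beta\ell_k}\Big[\phi\Big(\frac{\ell_k-nE^*}{b_n}\Big)+o(1)\Big]+o(e^{nP_{\rm par}}),\tag{16}
$$
where the $o(1)$ is uniform in $k$.

**4. Laplace's method.** The points $t_k$, $k\in\mathcal K$, lie in a compact subinterval of $(0,1)$ in which $\tau$ is the only maximiser. They include all the $t_k$ in a fixed neighbourhood of $\tau$. By Stirling's formula, uniformly in $k\in\mathcal K$,
$$
\binom nke^{\beta\ell_k}=(1+o(1))\sqrt{\frac2{\pi n(1-t_k^2)}}\ e^{nF(t_k)+\beta c(E_k)}.
$$

Set $z_k=n^{1/(2\nu)}(t_k-\tau)$. These points have spacing $2n^{-1+1/(2\nu)}$. For bounded $z_k$,
$$
n(F(t_k)-P_{\rm par})=-\kappa z_k^{2\nu}+o(1),\qquad(\ell_k-nE^*)/b_n=z_k+o(1).
$$
For all $k\in\mathcal K$ we have $n(F(t_k)-P_{\rm par})\le-\kappa'z_k^{2\nu}$ with some $\kappa'>0$. By dominated convergence, (16) equals
$$
e^{nP_{\rm par}}\,n^{\frac12-\frac1{2\nu}}\,\frac{e^{\beta c(E^*)}}{\sqrt{2\pi(1-\tau^2)}}\Big(\int_{\mathbb R}\phi(z)\,e^{-\kappa z^{2\nu}}dz+o(1)\Big).
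$$
Taking $\phi=1$ and summing over the maximisers gives (9) and the Gibbs probabilities. General $\phi$ gives the limit laws. ∎

### 5.3. Proof of Theorem 4.3

**1. Reduction to a concave function.** Put $\mu=1-2p$ and $\omega=2\sqrt{p(1-p)}$. Solving the quadratic equation $yg(E)=1$ gives
$$
\Lambda(y)=\tfrac12\Big(a+y+\sqrt{(y-a\mu)^2+a^2\omega^2}\Big).
$$
In terms of $z=(y-a\mu)/(a\omega)$,
$$
\Lambda'(y)=\frac12\Big(1+\frac z{\sqrt{1+z^2}}\Big),\qquad\Lambda''(y)=\frac{(1+z^2)^{-3/2}}{2a\omega}.
$$
In particular, $\Lambda'(y)\ge\Lambda'(0)=p$ for $y\ge0$. Since $I'=\operatorname{artanh}$,
$$
F'(t)=\Gamma\Lambda'(\Gamma t)\,\big(\beta-b(t)\big),\qquad b(t)=\frac{\operatorname{artanh}t}{\Gamma\Lambda'(\Gamma t)}.\tag{17}
$$
Here $b(0)=0$ and $b(1-)=\infty$. Introduce
$$
u(t)=(1-t^2)\operatorname{artanh}t,\qquad v(y)=\frac{\Lambda'(y)}{\Lambda''(y)}=a\omega\big[(1+z^2)^{3/2}+z^3+z\big]>0.
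$$
Then
$$
\frac{b'(t)}{b(t)}=-\frac{\Psi_\Gamma(t)}{u(t)\,v(\Gamma t)},\qquad\Psi_\Gamma(t)=\Gamma u(t)-v(\Gamma t).\tag{18}
$$
Direct differentiation gives
$$
u''(t)=-2\operatorname{artanh}t-\frac{2t}{1-t^2}<0,\qquad
v''(y)=\frac{3\,(z+\sqrt{1+z^2})^2}{a\omega\sqrt{1+z^2}}>0 .
$$
So $\Psi_\Gamma''<0$ on $(0,1)$. Since $u(0)=u(1)=0$, the function $\Psi_\Gamma$ is negative at both endpoints. Also $u(t)/t$ decreases strictly from $1$ to $0$.

**2. The critical concentration.** The function $(1+z^2)^{3/2}+z^3$ has derivative $3z(\sqrt{1+z^2}+z)$, so its minimum is $1$, attained at $z=0$. Therefore
$$
y-v(y)=a\mu-a\omega\big[(1+z^2)^{3/2}+z^3\big]\le a(\mu-\omega),\tag{19}
$$
with equality at $y=a\mu$. Write $p=\sin^2\theta$ with $0<\theta<\pi/2$. Then $\mu=\cos2\theta$ and $\omega=\sin2\theta$, so $\mu>\omega$ if and only if $p<p_c$.

If $p\ge p_c$, then $\Psi_\Gamma(t)<\Gamma t-v(\Gamma t)\le0$ on $(0,1)$. Hence $b'>0$. By (17), $F$ has the unique maximiser $b^{-1}(\beta)$, and $F''<0$ there. At any parameter point with a unique maximiser of order $1$, the implicit function theorem shows that $P_{\rm par}$ is analytic. This proves part 1.

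**3. The critical point.** Let $p<p_c$. The maximum of $\Psi_\Gamma$ on $[0,1]$ is continuous in $\Gamma$ and negative for small $\Gamma$. It is positive for large $\Gamma$, because $\Psi_\Gamma(a\mu/\Gamma)\to a(\mu-\omega)>0$. The monotonicity of $u(t)/t$ gives
$$
\Psi_{\Gamma'}(\Gamma t/\Gamma')>\Psi_\Gamma(t)\qquad\text{for }\Gamma'>\Gamma,\ t\in(0,1).\tag{20}
$$
Hence there is a unique $\Gamma_c$ with $\max\Psi_{\Gamma_c}=0$. The maximum is negative for $\Gamma<\Gamma_c$ and positive for $\Gamma>\Gamma_c$. Let $t_c$ be the zero of $\Psi_{\Gamma_c}$. The function $\Psi_\Gamma/a$ depends only on $p$ and $\Gamma/a$, so $t_c$ and $\gamma=\Gamma_c/a$ depend only on $p$.

For $\Gamma<\Gamma_c$ we have $b'>0$ and argue as in Step 2.

For $\Gamma=\Gamma_c$, the zero $t_c$ is exactly double, since $\Psi_{\Gamma_c}''<0$. By (18), $b'>0$ except at $t_c$, and $b(t)-b(t_c)$ is asymptotic to a positive multiple of $(t-t_c)^3$. Put $\beta_c=b(t_c)$. By (17), $F$ has a unique maximiser. Its order is $2$ if $\beta=\beta_c$ and $1$ otherwise.

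**4. The first-order curve.** For $\Gamma>\Gamma_c$, the function $\Psi_\Gamma$ has exactly two zeros $t'<t''$. We have $b'<0$ between them and $b'>0$ outside $[t',t'']$.

If $\beta\le b(t'')$ or $\beta\ge b(t')$, then $F'$ changes sign once, at a point where $b'>0$. The maximiser is then unique and of order $1$.

If $b(t'')<\beta<b(t')$, then $F$ has exactly two local maxima, $\tau_-<t'$ and $\tau_+>t''$, and $F''<0$ at both. Moreover,
$$
\frac{d}{d\beta}\big[F(\tau_+)-F(\tau_-)\big]=\Lambda(\Gamma\tau_+)-\Lambda(\Gamma\tau_-)>0.
$$
By (17), the difference in brackets has a negative limit as $\beta\downarrow b(t'')$ and a positive limit as $\beta\uparrow b(t')$. It therefore vanishes at exactly one point $\beta_*(\Gamma)$. There $\partial_\beta P_{\rm par}$ jumps from $\Lambda(\Gamma\tau_-)$ to $\Lambda(\Gamma\tau_+)$.

The implicit function theorem shows that $\beta_*$ is continuous for $\Gamma>\Gamma_c$. As $\Gamma\downarrow\Gamma_c$, both $t'$ and $t''$ tend to $t_c$, and so $\beta_*(\Gamma)\to\beta_c$. This proves part 2.

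**5. Comparison with the classical free energy.** Put $t'=t_c$ when $\Gamma=\Gamma_c$. By (20), $t'\le\Gamma_ct_c/\Gamma\le t_c$ for all $\Gamma\ge\Gamma_c$. On the curve we have $\beta\le b(t')$. Since $\Lambda'\ge p$, it follows that
$$
\beta\Gamma p\le\operatorname{artanh}t_c .
$$
Choose $c_p>0$, depending only on $p$, such that $\ln\cosh y\ge c_py^2$ on $[0,\operatorname{artanh}t_c]$. The bound $\Lambda(y)\ge a+py$ gives, on the curve,
$$
P_{\rm par}\ge\ln2+\beta a+\ln\cosh(\beta\Gamma p)\ge\ln2+\beta a+c_p\,p^2\beta^2\Gamma^2 .
$$
By (8), this exceeds $P_{\rm cl}$ when $\Gamma>\sigma_+/(p\sqrt{2c_p})$. This proves part 3. ∎

### 5.4. Proof of Theorem 4.4

For small $t$ we have $I(t)\approx t^2/2$, so $F$ is nearly flat when $g(E)$ is close to a multiple of $E^{-1/2}$. We start from the classical Gauss–Chebyshev (Padé) approximation of this function and perturb it.

**1. A rational approximation of $E^{-1/2}$.** Let $\theta_j=(2j-1)\pi/(4m)$ and
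$$
R_0(E)=\frac1m\sum_{j=1}^m\frac1{E\cos^2\theta_j+\sin^2\theta_j}.
$$
This function has $m$ distinct negative poles $-\tan^2\theta_j$, with positive residues. For $E>0$, put $\zeta=(\sqrt E-1)/(\sqrt E+1)$. The Poisson kernel expansion reads
$$
\frac1{E\cos^2\theta+\sin^2\theta}=E^{-1/2}\Big(1+2\sum_{l\ge1}(-\zeta)^l\cos2l\theta\Big).
$$
The average of $\cos2l\theta_j$ over $j$ is $(-1)^{l/(2m)}$ if $2m$ divides $l$, and is zero otherwise. Hence
$$
R_0(E)=E^{-1/2}\,\frac{1-\zeta^{2m}}{1+\zeta^{2m}}.
$$
Since $\zeta=(E-1)/(\sqrt E+1)^2$, we obtain
$$
\frac{E^{-1/2}-R_0(E)}{(E-1)^{2m}}>0\qquad\text{for all }E>0,\tag{21}
$$
including at the removable singularity $E=1$.

**2. Perturbation.** The function $t\sqrt{2I(t)/t^2}$ is analytic near $0$ and has an analytic inverse $\chi(s)=s+O(s^3)$. For small $\tau>0$, put
$$
f_\tau(E)=\frac{\tau}{\chi\big(\sqrt{2I(\tau)E}\big)}.
$$
On any compact subset of $\{\operatorname{Re}E>0\}$, this function is analytic for small $\tau$ and converges uniformly to $E^{-1/2}$ as $\tau\to0$. Also $f_\tau(1)=1$ and, for real $E$,
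$$
I\big(\tau/f_\tau(E)\big)=E\,I(\tau).\tag{22}
$$

Consider the map that sends $(q_j,a_j)_{j\le m}$ to the first $2m$ Taylor coefficients of $\sum_jq_j/(E-a_j)$ at $E=1$. Its differential at the parameters of $R_0$ is injective. Indeed, a vector in the kernel gives a rational function
$$
\sum_j\Big(\frac{\dot q_j}{E-a_j}+\frac{q_j\dot a_j}{(E-a_j)^2}\Big)
$$
whose numerator has degree at most $2m-1$ and a zero of order $2m$ at $1$. This function vanishes identically, so all $\dot q_j$ and $\dot a_j$ are zero.

By (21) and the inverse function theorem, for small $\tau$ there is a function
$$
R_\tau(E)=\sum_j\frac{q_j}{E-a_j}\qquad\text{with}\qquad f_\tau(E)-R_\tau(E)=O\big((E-1)^{2m}\big),
$$
whose parameters converge to those of $R_0$ as $\tau\to0$. In particular, $q_j>0$ and $a_j<0$. Put $q=\sum_jq_j$, and fix $K>1$ that bounds both $q$ and $R_\tau(0)$ for all small $\tau$.

By the maximum principle, $(f_\tau-R_\tau)/(E-1)^{2m}$ converges to the function in (21) uniformly on compact subsets of $(0,\infty)$. So, for small $\tau$,
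$$
\frac{f_\tau(E)-R_\tau(E)}{(E-1)^{2m}}>0\qquad\text{on }\big[1/(2K^2),\,2K^2\big].\tag{23}
$$

**3. The alloy.** Take these $a_j$, and set
$$
p_j=q_j/q,\qquad\Gamma=q/\tau,\qquad\beta=I(\tau).
$$
The relation $E=\Lambda(\Gamma t)$ becomes $t=\tau/R_\tau(E)$, and
$$
F(t)-\ln2=E\,I(\tau)-I\big(\tau/R_\tau(E)\big).\tag{24}
$$
This vanishes at $E=1$, which corresponds to $t=\tau$. We check that it is negative for every other $t\in[0,1]$, using $t^2/2\le I(t)\le t^2$.

- At $t=0$ we have $F(0)-\ln2=\beta a_+<0$. For $a_+<E\le0$, the right side of (24) is clearly negative.
- For $0<E<1/(2K^2)$ we have $R_\tau(E)\le K$. Hence $I(t)\ge\tau^2/(2K^2)>E\,I(\tau)$.
- For $E>2K^2$ we have $R_\tau(E)\le K/E$. Hence $I(t)\ge\tau^2E^2/(2K^2)>E\,I(\tau)$.
- On the remaining interval, (22) shows that (24) equals $I(\tau/f_\tau)-I(\tau/R_\tau)$. By (23), this is negative for $E\ne1$ and has a zero of order exactly $2m$ at $E=1$.

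Since $dE/dt>0$, the point $\tau$ is the unique maximiser of $F$, its order is $m$, and $P_{\rm par}=\ln2$.

Finally, as $\tau\to0$ we have $\beta\to0$ and $a_+\to-\tan^2\theta_1<0$. By (8), $P_{\rm cl}<\ln2$ for small $\tau$. Thus $(\beta,\Gamma)$ lies in the paramagnetic region, and Theorem 4.2 gives the limit law. ∎

For $m=2$, the concentration of the upper component in this construction tends to $\sin^2(\pi/8)$. The threshold $p_c$ is therefore a normalised residue of the two-pole Padé approximant of $E^{-1/2}$.

## Appendix A. Previous research

**The classical model.** The only result on spin glasses used in the proofs is the almost sure convergence $n^{-1}\ln S_n(\beta)\to P_{\rm cl}(\beta)$. For one component it is the REM formula [3, 12]. For a mixture, condition on the components of the sites. Then $S_n$ is a sum of $m$ REM partition functions at inverse temperatures $\beta\sigma_i$. The $i$-th has $(1+o(1))p_i2^n$ terms and is multiplied by $e^{\beta a_in}$. This gives the maximum in (3), as observed in [6].

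**One component in a transverse field.** Let $m=1$, $a_1=0$ and $\sigma_1=1$. In our sign convention, [10, Theorem 1.3] states the following for $\Gamma>\sqrt{2\ln2}$ and $\eta>0$. With high probability, the eigenvalues above $n(\sqrt{2\ln2}+\eta)$ form clusters of $\binom nk$ points, of vanishing width, centred at $n\Gamma t_k+1/(\Gamma t_k)$. By [10, Theorem 1.10], in the paramagnetic region, almost surely,
$$
\ln Z_n-n\ln(2\cosh\beta\Gamma)\to\frac{\beta}{\Gamma\tanh\beta\Gamma}.
$$
In this case $\Lambda(y)=y$ and $c(E)=1/E$, and $F$ is strictly concave with maximiser $\tanh\beta\Gamma$. Proposition 3.1 gives the same centres and multiplicities, and (9) gives the same constant. The term containing $h-g^2$ in (5) vanishes when all the $a_i$ coincide, and so does the curvature of $\Lambda$ that produces the transitions in Theorems 4.3 and 4.4.
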